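\documentclass[a4paper,11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{assumption*}{Assumption}
\newtheorem*{example*}{Example}
\newtheorem*{theoremagain}{Theorem 1}
\newtheorem*{propositionagain}{Proposition 1}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbf W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\GC}{\Gamma_{\mathbf X\to\mathbf Y\mid\mathcal C}}
\newcommand{\GO}{\Gamma_{\mathbf X\to\mathbf Y\mid\emptyset}}

\title{\textbf{Hidden Confounders in Extremes:\\
A Short Proof without Regular Variation}}
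\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hidden confounder can make one time series appear to cause another. Bodik and
Pasche showed that, for stochastic recurrence equations satisfying certain tail
conditions, Granger causality in extremes is the same whether or not one adjusts
for the confounder. We give a one-page proof of their theorem that needs no
auxiliary lemma and no tail asymptotics. It rests on the fact that a series is at
least as large as its own innovation whenever the previous state is
non-negative. The proof also shows that the Grey assumption, comprising regular
variation and moment conditions, can be deleted from the theorem, which therefore
covers light-tailed innovations as well.
\end{abstract}

\section{Introduction}\label{s:intro}

Granger causality \citep{Granger} asks whether the past of a series $\mathbf X$
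helps to predict a series $\mathbf Y$. The answer may change when a third series
$\mathbf Z$ is added to the available information, which is a difficulty when
$\mathbf Z$ cannot be observed.

\citet{BP} introduced a version of this notion for extreme events, defined by a
causal tail coefficient being equal to one. The coefficient can be adjusted for
$\mathbf Z$, giving $\GC$, or not, giving $\GO$. Their Theorem~1 provides
conditions on a stochastic recurrence equation (SRE) under which
\begin{equation}\label{robust}
  \GC=1\iff\GO=1 .
\end{equation}
The harder direction is ``$\Longleftarrow$'', which says that the confounder
creates no spurious link. It has two tail hypotheses:
\begin{itemize}
\item the tail of $X_t$ is at most a multiple of the tail of its own innovation;
\item this innovation is regularly varying, and the random coefficients in the
equation for $X_t$ have sufficiently many moments (the Grey assumption).
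\end{itemize}

In this work, we prove both directions by elementary inequalities, and we never
use the second hypothesis. The idea is to look at the non-negative orthant.
Suppose that $\mathbf X$ does not enter the equation for $\mathbf Y$. If the
system visits the orthant, then a large innovation at the next step makes $X_t$
large and has no effect on $Y_{t+1}$. If it never does, then $Z_t$ is negative
whenever $X_t$ and $Y_t$ are non-negative, and so it cannot push $Y_{t+1}$ up. In
both cases, an extreme in $\mathbf X$ fails to force an extreme in $\mathbf Y$.

\subsection{Existing literature and notation}

The causal tail coefficient is due to \citet{Gnecco}, who computed it in linear
structural causal models with regularly varying noise. \citet{Pasche} adjusted it
for observed confounders. \citet{BPP} carried it over to time series and treated a
common cause in heavy-tailed vector autoregressions. More recently, \citet{LS}
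studied confounding with unequal tail indices, and \citet{RB} considered
non-negative homogeneous models. The identification results in these works rely
on regular variation.

The only earlier proof of \eqref{robust} for SREs that we know of is in
\citet[Supplement~S.4.4]{BP}. It translates the coefficient into exceedance
probabilities, reverses the conditioning by Bayes' formula, and constructs a copy
of the previous state under the new conditional law. It then applies a tail
asymptotic for sums of dependent variables, derived in a separate lemma from the
max-sum equivalence in \citet{BDM}. For their two-sided variant, the same authors
replace the last step by a truncation argument, which still requires regular
variation and moments.

We keep three observations from their proof: the adjusted coefficient equals one
exactly when $X_t$ enters the equation for $Y_{t+1}$; the direction
``$\Longrightarrow$'' follows by restricting to the event in (B3) below; and,
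without a direct effect, the innovation of $X_t$ does not reach $Y_{t+1}$. All
three are proved again here. Bounding a variable from below by its own noise is
familiar in non-negative models \citep[e.g.,][]{RB}. Our new step is to use this
bound in a model with signed variables, on the orthant only, and to show by
stationarity that this suffices. That step replaces the Bayes inversion, the
copy and the tail asymptotic.

Section~\ref{s:def} recalls the coefficients, and Section~\ref{s:main} states the
model and the results. The proofs are in the Supplement. Throughout, inequalities
between vectors are coordinatewise, $\|\cdot\|$ is the operator norm, and
relations between random variables hold almost surely unless stated otherwise.

\section{Causality in extremes}\label{s:def}

Let $\W_t=(Z_t,X_t,Y_t)^\top$, $t\in\mathbb Z$, be a strictly stationary series in
$\mathbb R^3$, with $X_t$ and $Y_t$ unbounded above. By stationarity we may work
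at time $0$. The information sets with and without the confounder are
\[
  \cC:=\sigma(Y_s,Z_s:s\le0),\qquad \cG:=\sigma(Y_s:s\le0).
\]
Fix a distribution function $F$ such that $\bar F:=1-F$ is positive on
$\mathbb R$.

\begin{definition}[Causal tail coefficients, \citealp{BP}]\label{def}
The adjusted and unadjusted coefficients are the almost sure limits
\[
  \GC:=\lim_{v\to\infty}\E[F(Y_1)\mid X_0>v,\cC],\qquad
  \GO:=\lim_{v\to\infty}\E[F(Y_1)\mid X_0>v,\cG].
\]
For either of them, ``$\Gamma=1$'' means that, almost surely, the limit exists and
equals one.
\end{definition}

Here, for $\cH\in\{\cC,\cG\}$ and bounded $\xi$,
\begin{equation}\label{ratio}
  \E[\xi\mid X_0>v,\cH]=\frac{\E[\xi\,\one\{X_0>v\}\mid\cH]}{P(X_0>v\mid\cH)},
\end{equation}
and the definition presupposes that the denominator is positive. Computed from a
regular conditional distribution, \eqref{ratio} is right-continuous in $v$. Limits
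may therefore be taken along rational $v$, so that only countably many null sets
arise below.

\section{Robustness to hidden confounders without regular variation}\label{s:main}

\subsection{Preliminaries for SRE}

The model is
\begin{equation}\label{sre}
  \W_t=\mathbf A_t\W_{t-1}+\mathbf B_t,\qquad
  \mathbf A_t=\begin{pmatrix}
    A^z_{1,t}&A^z_{2,t}&A^z_{3,t}\\
    A^x_{1,t}&A^x_{2,t}&A^x_{3,t}\\
    A^y_{1,t}&A^y_{2,t}&A^y_{3,t}
  \end{pmatrix},\quad
  \mathbf B_t=\begin{pmatrix}B^z_t\\B^x_t\\B^y_t\end{pmatrix},
\end{equation}
where the pairs $(\mathbf A_t,\mathbf B_t)$ are i.i.d.\ and $B^x_t,B^y_t$ are
unbounded above. For $i\in\{z,x,y\}$, let
$\varepsilon^i_t:=(A^i_{1,t},A^i_{2,t},A^i_{3,t},B^i_t)$ collect the randomness of
one row. Its four entries may be dependent, and $\mathbf B_t$ and $\W_t$ may have
coordinates of either sign. We use the following conditions of \citet{BP}, with
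their labels.
\begin{itemize}
\item[(B1)] $\E\log\|\mathbf A_0\|<0$ and $\E\log^+|\mathbf B_0|<\infty$.
\item[(B2)] The rows $\varepsilon^z_t,\varepsilon^x_t,\varepsilon^y_t$ are
independent.
\item[(B3)] For each $a>0$, $P(Z_0>-av\mid X_0>v,\cG)\to1$ as $v\to\infty$.
\item[(B4)] Each entry of $\mathbf A_t$ is either a.s.\ zero or a.s.\ positive.
\end{itemize}
Under (B1), the stationary solution of \eqref{sre} is the a.s.\ convergent series
$\W_t=\sum_{k\ge0}\mathbf A_t\cdots\mathbf A_{t-k+1}\mathbf B_{t-k}$ \citep{BDM}.
All we need from this is that $\W_t$ is stationary and is a function of
$(\mathbf A_s,\mathbf B_s)_{s\le t}$.

The two tail hypotheses of \citet{BP} mentioned in Section~\ref{s:intro} are as
follows.

\begin{assumption*}[Tail domination]
Almost surely,
\begin{equation}\label{D}\tag{D}
  M:=\limsup_{v\to\infty}\frac{P(X_0>v\mid\cG)}{P(B^x_0>v)}<\infty .
\end{equation}
\end{assumption*}

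\begin{assumption*}[Grey assumption, after \citealp{Grey}]
There are $\alpha,\nu>0$, $p\in(0,1]$ and a slowly varying function $l$ such that
$\E|A^x_{j,0}|^\alpha<1$ and $\E|A^x_{j,0}|^{\alpha+\nu}<\infty$ for $j=1,2,3$,
and, as $v\to\infty$,
\[
  \frac{P(B^x_0>v)}{v^{-\alpha}l(v)}\to p,\qquad
  \frac{P(B^x_0<-v)}{v^{-\alpha}l(v)}\to 1-p .
\]
\end{assumption*}

\subsection{Causality in extremes under tail domination}

\begin{theorem}\label{thm}
Let the SRE \eqref{sre} satisfy (B1), (B2) and (B4).
\begin{itemize}
\item If (B3) holds, then $\GC=1\implies\GO=1$.
\item If \eqref{D} holds, then $\GO=1\implies\GC=1$.
\end{itemize}
\end{theorem}

See Supplement~\ref{s:proof} for the proof. Theorem~1 of \citet{BP} is this
statement with the Grey assumption added to the second bullet point, so it follows
at once. The next example shows that the gain in generality is not vacuous.

\begin{example*}[Exponential innovations]
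Let $B^z_t,B^x_t,B^y_t$ be independent standard exponential variables, let
$0\le b<1/2$, and put
\[
  Z_t=\tfrac12Z_{t-1}+B^z_t,\qquad
  X_t=\tfrac12Z_{t-1}+B^x_t,\qquad
  Y_t=\tfrac12Z_{t-1}+bX_{t-1}+B^y_t .
\]
Conditions (B1)--(B4) hold, as $\|\mathbf A_0\|^2\le 3/4+b^2<1$ and $Z_0\ge0$.
Since $B^x_0$ is independent of $(Z_{-1},\cG)$, we have
$P(X_0>v\mid\cG)\le e^{-v}\,\E[e^{Z_{-1}/2}\mid\cG]$. This gives \eqref{D},
because $\E e^{Z_{-1}/2}=\prod_{k\ge1}(1-2^{-k})^{-1}<\infty$. Hence
Theorem~\ref{thm} yields \eqref{robust}, although the Grey assumption fails.
\end{example*}

The argument of \citet{BP} gives slightly more than their theorem states. When
$\GC=1$ fails, it shows that the unadjusted coefficient stays below one almost
surely, and not merely with positive probability. Under the Grey assumption, our
inequality recovers this too, with an explicit gap.

\begin{proposition}\label{prop}
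Let the SRE \eqref{sre} satisfy (B1), (B2), (B4), \eqref{D} and the Grey
assumption. Unless $\GC=1$, we have almost surely
\begin{equation}\label{gap}
  0<\E[\bar F(Y_1)\mid\cG]\le M\,\liminf_{v\to\infty}\E[\bar F(Y_1)\mid X_0>v,\cG].
\end{equation}
\end{proposition}

The right-hand side is $M(1-\GO)$ whenever the coefficient exists.
Proposition~\ref{prop} is proved in Supplement~\ref{s:proofprop} and plays no part
in the proof of Theorem~\ref{thm}.

\section{Conclusion}

In an SRE with non-negative coefficients and independent rows, tail domination
alone prevents a hidden confounder from creating causality in extremes. The shape
of the innovation's tail is irrelevant.

\citet{BP} ask whether robustness also holds under the Kesten--Goldie assumption.
Theorem~\ref{thm} applies there whenever \eqref{D} holds. In that regime, however,
$X_t$ typically has a heavier tail than $B^x_t$, so \eqref{D} is not the natural
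condition, and we regard their question as still open.

\newpage
\appendix
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\begin{center}
{\Large\bf SUPPLEMENT}
\end{center}

\section{Proof of Theorem~\ref{thm}}\label{s:proof}

\begin{theoremagain}
Let the SRE \eqref{sre} satisfy (B1), (B2) and (B4).
\begin{itemize}
\item If (B3) holds, then $\GC=1\implies\GO=1$.
\item If \eqref{D} holds, then $\GO=1\implies\GC=1$.
\end{itemize}
\end{theoremagain}

\begin{proof}
Write $Y_1=\beta X_0+\gamma Z_0+R$, where $\beta:=A^y_{2,1}$,
$\gamma:=A^y_{1,1}\ge0$ and $R:=A^y_{3,1}Y_0+B^y_1$. By (B4), either $\beta>0$
a.s.\ or $\beta=0$ a.s. Let $\cH\in\{\cC,\cG\}$. Since $\varepsilon^y_1$ is
independent of $(\W_s)_{s\le0}$ and $Y_0$ is $\cH$-measurable,
\begin{equation}\label{ci}
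  (\beta,\gamma,R)\indep(X_0,Z_0)\mid\cH .
\end{equation}

\textbf{First bullet point.}
If $\beta=0$, then \eqref{ci} gives $\GC=\E[F(\gamma Z_0+R)\mid\cC]<1$, as $Z_0$
is $\cC$-measurable. If $\beta>0$, then monotonicity of $F$ and \eqref{ci} give,
for $a>0$,
\[
  \E[F(Y_1)\mid X_0>v,\cH]\ \ge\
  P(Z_0>-av\mid X_0>v,\cH)\;\E\bigl[F\bigl((\beta-a\gamma)v+R\bigr)\mid\cH\bigr].
\]
Let $v\to\infty$. The first factor tends to one for $\cH=\cC$, where it equals
$\one\{Z_0>-av\}$, and under (B3) also for $\cH=\cG$. By Fatou's lemma, the lower
limit of the second factor is at least $P(\beta>a\gamma)$, which tends to one as
$a\downarrow0$. Thus $\GC=1$ if and only if $\beta>0$, and in that case (B3) gives
$\GO=1$.

\medskip
\textbf{Second bullet point.}
Assume \eqref{D} and $\GO=1$, and suppose for a contradiction that $\beta=0$. Then
$\W_{-1}$ and $(Y_s)_{s\le1}$ are functions of
$\varepsilon^z_0,\varepsilon^y_0,\varepsilon^y_1$ and
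$(\mathbf A_s,\mathbf B_s)_{s<0}$, so by (B2),
\begin{equation}\label{indep}
  \varepsilon^x_0\indep(\W_{-1},Y_1,\cG).
\end{equation}
By (B4), $\W_{-1}\ge0$ and $B^x_0>v$ together imply $X_0>v$. Therefore
\begin{equation}\label{key}
\begin{split}
  \E[\bar F(Y_1)\one\{\W_{-1}\ge0\}\mid\cG]
  &=\frac{\E[\bar F(Y_1)\one\{\W_{-1}\ge0,\,B^x_0>v\}\mid\cG]}{P(B^x_0>v)}\\
  &\le\E[\bar F(Y_1)\mid X_0>v,\cG]\;\frac{P(X_0>v\mid\cG)}{P(B^x_0>v)} .
\end{split}
\end{equation}
As $v\to\infty$, the first factor in the last line tends to $1-\GO=0$, and the
second stays bounded by \eqref{D}. The left-hand side is therefore zero. Since
$\bar F>0$, this means $P(\W_{-1}\ge0)=0$, and stationarity gives
$P(\W_0\ge0)=0$.

Consequently, on $\{X_0\ge0,\,Y_0\ge0\}$ we have $Z_0<0$, and hence $Y_1\le R$. On
the event $\{Y_0\ge0\}\in\cG$, it follows from \eqref{ci} that, for all $v\ge0$,
\[
  \E[F(Y_1)\mid X_0>v,\cG]\le\E[F(R)\mid X_0>v,\cG]=\E[F(R)\mid\cG]<1 .
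\]
This event has positive probability, as $Y_0$ is unbounded above, which
contradicts $\GO=1$. Hence $\beta>0$, and so $\GC=1$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{s:proofprop}

\begin{propositionagain}
Let the SRE \eqref{sre} satisfy (B1), (B2), (B4), \eqref{D} and the Grey
assumption. Unless $\GC=1$, the inequalities \eqref{gap} hold almost surely.
\end{propositionagain}

\begin{proof}
By the preceding proof, $\beta=0$ and \eqref{indep} holds. We shift the orthant
and use a standard truncation, similar to the one in the two-sided variant of
\citet{BP}. Let $S:=A^x_{1,0}+A^x_{2,0}+A^x_{3,0}$ and, for $m\in\mathbb N$,
\[
  K_m:=\{\min(Z_{-1},X_{-1},Y_{-1})\ge-m\},\qquad
  L_{m,v}:=\{B^x_0>(1+1/m)v,\ S\le v/m^2\}.
\]
On $K_m\cap L_{m,v}$ we have $X_0\ge B^x_0-mS>v$. The event $L_{m,v}$ depends only
on $\varepsilon^x_0$, so, exactly as in \eqref{key},
\begin{equation}\label{key2}
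  \frac{P(L_{m,v})}{P(B^x_0>v)}\;\E[\bar F(Y_1)\one_{K_m}\mid\cG]
  \le\E[\bar F(Y_1)\mid X_0>v,\cG]\;\frac{P(X_0>v\mid\cG)}{P(B^x_0>v)} .
\end{equation}
By Markov's inequality, $P(S>v/m^2)=O(v^{-\alpha-\nu})$. This is
$o(P(B^x_0>v))$, since $v^\nu l(v)\to\infty$ for slowly varying $l$. The ratio on
the left of \eqref{key2} thus tends to $(1+1/m)^{-\alpha}$, and
\[
  (1+1/m)^{-\alpha}\,\E[\bar F(Y_1)\one_{K_m}\mid\cG]
  \le M\,\liminf_{v\to\infty}\E[\bar F(Y_1)\mid X_0>v,\cG].
\]
Letting $m\to\infty$ gives the second inequality in \eqref{gap} by monotone
convergence. The first holds because $\bar F>0$.
\end{proof}

\end{document}
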